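# Tight complexity of the derivative-free proximal gradient method for stochastic bilevel optimization under monotone schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization parameters of an inverse problem can be learned from data by solving a stochastic bilevel problem. Staudigl, Weissmann and van Leeuwen do this with a proximal gradient method for the Gaussian smoothing of the hyperobjective. Their analysis gives a $(\delta,\varepsilon)$-Goldstein stationary point after $\tilde O(\delta^{-3}\varepsilon^{-6})$ lower level solves. We determine how far tuning can improve this bound.

We allow any fixed smoothing parameter $\eta\le\delta/\sqrt n$, any prescribed step sizes of order at most $\eta$, and any batch sizes for which the ratio of step size to batch size does not increase. The output may be any iterate from the second half of the run. For $n\ge6$ hyperparameters and $\delta,\varepsilon$ small in terms of $n$, the method needs $\Omega(n^{5/2}\delta^{-1}\varepsilon^{-4})$ solves in the worst case. This order is attained when $n\ge\log(1/\varepsilon)$. With central differences the dimension factor is $n^{3/2}$, and with sampled gradients it is $n^{1/2}$. The exponent four is the same in all cases, although other algorithms achieve exponent three.

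The hard instances use a specially designed convex regularizer and rare samples with a large Lipschitz modulus. Together these form a ratchet, which turns unbiased noise into steady motion away from the stationary points.

## 1 Introduction

A variational reconstruction method depends on hyperparameters $y\in\mathbb R^n$, such as regularization weights or design variables. Bilevel learning selects them by minimizing the expected reconstruction loss:

$$
\begin{aligned}
&\min_{y\in\mathbb R^n}\ \Psi(y)\triangleq\mathbb E\big[F(x^*(y,\xi_2),\xi_1)\big]+r_1(y),\\
&x^*(y,\xi_2)=\operatorname*{argmin}_x\ \{g(x,y,\xi_2)+r_2(x)\}.
\end{aligned}\tag{1.1}
$$

Here $\xi=(\xi_1,\xi_2)$ is a training sample, and $r_1,r_2$ are convex. The expectation in (1.1) is the *hyperobjective* $h(y)$. It is assumed to be Lipschitz continuous, and may be neither smooth nor convex.

Staudigl, Weissmann and van Leeuwen [17] replace $h$ by its Gaussian smoothing $h_\eta$. They estimate $\nabla h_\eta$ by a mini-batch of finite differences and take a proximal step. By [17, Theorem 7.1 and Remark 7.1], $N=\tilde O(\delta^{-2}\varepsilon^{-4})$ iterations give a point at which $\partial^\delta_Gh+\partial r_1$ is within $\varepsilon$ of the origin in root mean square. Their batch sizes grow like $\sqrt k$, so this takes $\tilde O(\delta^{-3}\varepsilon^{-6})$ lower level solves.

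The proof first makes the prox-gradient mapping of $h_\eta$ small. Goldstein stationarity only asks that some *average* of nearby gradients be small, so this step could be wasteful. Indeed, algorithms that exploit such averages have complexity proportional to $\varepsilon^{-3}$. We ask whether the method of [17] reaches that rate after better tuning and a better analysis. For the schedules described above, the answer is no.

### 1.1 Challenges and related literature

The usual route to a Goldstein lower bound starts from a smooth hard instance with curvature $\varepsilon/\delta$, so that gradients vary by at most $\varepsilon$ on a $\delta$-ball. This costs one power of $\varepsilon$ and cannot give more than $\varepsilon^{-3}$.

To obtain $\varepsilon^{-4}$, we need the full curvature $L/\eta$ that is available to the smoothing of an $L$-Lipschitz function. Two obstacles then appear. First, high curvature makes the Goldstein subdifferential large, which helps the algorithm. Second, the relevant fluctuations of the iterates have size $\varepsilon\eta/L$, whereas smoothing erases features of $h$ much finer than $\eta$. We therefore put the fine structure into the convex term $r_1$. Non-stationarity is certified by a separate coordinate on which $h$ does not depend.

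**Zeroth-order stochastic optimization.** Gaussian smoothing methods were analysed by Nesterov and Spokoiny [14]. Lin, Zheng and Jordan [11] proved the bound $O(n^{3/2}\delta^{-1}\varepsilon^{-4})$ for central differences along spherical directions. The same order is known for mini-batch proximal methods; see the comparison in [10].

The online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [2] needs $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients. Kornowski and Shamir [8] used it to obtain $O(n\delta^{-1}\varepsilon^{-3})$ function values. Li, Tsuchiya and Yamanishi [10] recently proved both rates for composite problems under a proximal Goldstein criterion, and Buzaglo and Kornowski [1] treat constraints. These results leave open whether the plain proximal iteration is really slower.

**Lower bounds.** The lower bounds for general classes of algorithms in [1, 2, 7, 18] have exponent three in $1/\varepsilon$. For smooth objectives, Drori and Shamir [3] proved $\varepsilon^{-4}$ lower bounds specific to stochastic gradient descent. One of their examples keeps the gradient large in a linear coordinate while noise raises the objective in other coordinates, and we borrow this idea. In our setting the dimension is fixed, the noise comes from a prescribed estimator, and the non-convex part must be a Gaussian smoothing.

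Transport by unbiased noise in an asymmetric periodic potential is the ratchet effect of statistical physics; see [15], and [13] for shot noise. To our knowledge, no Goldstein lower bound of order $\varepsilon^{-4}$ was known for the methods considered here.

### 1.2 Main contributions and outline

Let $L$ bound the root mean square Lipschitz modulus of the samples, and let $\Delta$ bound the initial gap. We consider deterministic step sizes $\alpha_k\le2\eta/L$ and batch sizes $m_k$ with $\alpha_k/m_k$ non-increasing. Put $\sigma^2=n^2$ for the forward differences of [17], $\sigma^2=n$ for central differences, and $\sigma^2=1$ for sampled gradients. Assume $n\ge6$, $\varepsilon\le cL/\log^2n$ and $\Delta\ge C\sigma^2\eta L$, where $c,C$ denote absolute constants.

1. Suppose the run uses at most $c\,\sigma^2L^3\Delta/(\eta\varepsilon^4)$ samples. On some instance, with probability at least $3/4$, every iterate in its second half is at distance at least $\Delta/(12\varepsilon)$ from every $(\delta,\varepsilon)$-stationary point. Halves are measured by the sum of the step sizes (Theorem 6.2(i)).

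2. Suppose $\alpha_k/m_k$ is constant and at least $C\eta\varepsilon^2/(\sigma^2L^3)$. Then the same conclusion holds for *all* iterates of an infinite run (Theorem 6.2(ii)).

3. A standard tuning matches the lower bound. For $\eta\le\delta/\sqrt n$, $\delta\le c\Delta/(n^{3/2}L)$ and $n\ge\log(L/\varepsilon)$, the best sample complexity over these schedules is
$$\Theta\big(\sigma^2\sqrt n\,L^3\Delta\,\delta^{-1}\varepsilon^{-4}\big)$$
(Corollary 6.4).

Sections 2–4 introduce the notation, the problem class and the method. Section 5 constructs the ratchet, and Section 6 proves the complexity results. Section 7 lists what remains open. Technical proofs are in Appendices A and B.

## 2 Notation and Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. We write $a_-=\max\{-a,0\}$, $\mathbf e(a)=(\cos a,\sin a)$, and $u^\perp=(-u_2,u_1)$ for $u\in\mathbb R^2$. The convex indicator function of a set $K$ is $\iota_K$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the dimension.

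For a Lipschitz function $h$ on $\mathbb R^n$ and $U\sim\mathsf N(0,I_n)$, the Gaussian smoothing and the Goldstein subdifferential [6] are

$$
h_\eta(y)\triangleq\mathbb E\,h(y+\eta U),\qquad 
\partial_G^\delta h(y)\triangleq\operatorname{Conv}\bigcup_{\|y'-y\|\le\delta}\partial_Ch(y'),
$$

where $\partial_C$ is the Clarke subdifferential. The following facts are standard; see [4, 14].

**Lemma 2.1.** *Let $h$ be $L$-Lipschitz. Then $|h_\eta-h|\le L\eta\sqrt n$, the gradient $\nabla h_\eta$ is $(L/\eta)$-Lipschitz, and*
$$\operatorname{dist}\big(\nabla h_\eta(y),\partial_G^\delta h(y)\big)\le2L\,\mathbb P(\eta\|U\|>\delta).$$

*Proof.* See Appendix A. ∎

We also use Lévy's inequality [9, Proposition 2.3]: independent symmetric random vectors $Y_1,\dots,Y_m$ satisfy

$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\ge\tfrac12\,\mathbb P\big(\max_i\|Y_i\|\ge t\big)\qquad(t>0).\tag{2.1}
$$

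## 3 Problem Formulation

### 3.1 The hyperobjective program

Write $H(y,\xi)=F(x^*(y,\xi_2),\xi_1)$, so that $h=\mathbb E H(\cdot,\xi)$ and $\Psi=h+r_1$.

**Definition 3.1.** The class $\mathcal P(n,L,\Delta)$ consists of the instances $(H,r_1,y_1)$ such that:

- $H(\cdot,\xi)$ is Lipschitz on $\mathbb R^n$, and its Lipschitz modulus has second moment at most $L^2$;
- $r_1$ is closed, convex and proper;
- $h$ is finite, and the starting point satisfies $\Psi(y_1)-\inf\Psi\le\Delta$.

The moment condition is Assumption 6 of [17]. Every such $H$ comes from a bilevel problem with a strongly convex scalar lower level: take $\xi_2=\xi$, $g(x,y,\xi_2)=\frac12(x-H(y,\xi))^2$, $r_2=0$ and $F(x,\xi_1)=x$. We therefore specify $H$ directly. All lower level solutions are exact.

### 3.2 Approximate stationarity

The residual used in [17, Theorem 7.1] and the corresponding stationary set are

$$
\operatorname{res}_\delta(y)\triangleq\operatorname{dist}\big(0,\partial^\delta_Gh(y)+\partial r_1(y)\big),\qquad
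\operatorname{Stat}(\delta,\varepsilon)\triangleq\{y:\operatorname{res}_\delta(y)\le\varepsilon\}.
$$

Definition 3.3 of [17] also accepts points that are merely close to such a set. For this reason we prove lower bounds on the *distance* to $\operatorname{Stat}(\delta,\varepsilon)$.

## 4 Derivative-free randomized proximal gradient method

### 4.1 Gradient estimators

Let $U\sim\mathsf N(0,I_n)$ be independent of $\xi$. We treat three estimators at once. The first is that of [17].

| Estimator | $\hat g(y,U,\xi)$ | $\sigma^2$ |
|---|---|---|
| Forward difference | $\eta^{-1}[H(y+\eta U,\xi)-H(y,\xi)]\,U$ | $n^2$ |
| Central difference | $(2\eta)^{-1}[H(y+\eta U,\xi)-H(y-\eta U,\xi)]\,U$ | $n$ |
| Sampled gradient | $\nabla_yH(y+\eta U,\xi)$ | $1$ |

**Lemma 4.1.** *On $\mathcal P(n,L,\Delta)$, each estimator satisfies $\mathbb E\hat g=\nabla h_\eta(y)$ and $\mathbb E\|\hat g\|^2\le8\sigma^2L^2$.*

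*Proof.* See Appendix A. ∎

### 4.2 The algorithmic scheme

Fix $\eta>0$. At iteration $k=1,\dots,N$, let $V_k$ be the mean of $m_k$ fresh independent copies of $\hat g(y_k,U,\xi)$, and set

$$
y_{k+1}=\operatorname{prox}_{\alpha_kr_1}(y_k-\alpha_kV_k).\tag{4.1}
$$

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history before batch $k$ is drawn, and put

$$
W_k\triangleq V_k-\nabla h_\eta(y_k),\qquad T_k\triangleq\frac{\alpha_k}{m_k},\qquad S_k\triangleq\sum_{i\le k}\alpha_i,\qquad M\triangleq\sum_{k\le N}m_k .
$$

We call $M$ the *budget*. For the difference estimators, a run costs $2M$ lower level solves.

**Definition 4.2.** A deterministic schedule $(\alpha_k,m_k)_k$ is *admissible* if $0<\alpha_k\le2\eta/L$ and $(T_k)_k$ is non-increasing. With $k_0\triangleq\min\{k:S_k\ge S_N/2\}$, the *tail iterates* are the points $y_{k+1}$ with $k_0\le k\le N$.

The step size range contains the range $\alpha_k\le2\eta/(\sqrt nL)$ obtained from [17, Lemma 4.3 and Theorem 5.2]. The monotonicity condition holds whenever step sizes do not increase and batch sizes do not decrease. This includes $\alpha_k\propto k^{-1/2}$ and $m_k\propto k^{1/2}$, as in [17]. The Goldstein guarantee of [17] also requires $\eta\le\delta/\sqrt n$; see Proposition 4.5 and Remark 4.1 there.

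## 5 A noise-driven ratchet

In this section we use normalized variables $q=(a,u,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^{n_z}$. Think of $a$ as the position of a rack, of $u$ as a wheel, and of $z$ as a spring.

The hyperobjective gears the wheel to the rack. The regularizer couples the spring to the wheel, but only when $\ell\le\|z\|\le3\ell$. A rare large sample throws $z$ across this shell in one step. The spring then relaxes slowly through the shell, turning the wheel and advancing the rack.

The construction has a parameter $\omega\ge14$. Constants in this section may depend on $\omega$ only.

### 5.1 The gear

Define

$$
h_0(a,u)\triangleq-\frac1{2\pi}\int_0^{2\pi}\sin\langle u,\mathbf e(t)\rangle\,\cos(t-a)\,dt .
$$

Let $G(a,u)$ be $h_0(a,u)+\frac12\|u\|^2$ minus its infimum.

**Lemma 5.1.** *The function $h_0$ is $1$-Lipschitz, satisfies $|h_0|\le1$, and has bounded derivatives of all orders. Its Gaussian smoothing with parameter $\eta$ is $\exp(-\eta^2)h_0$. There is $\varrho\in(0,1)$ such that, with $d\triangleq\|u-\varrho\,\mathbf e(a)\|$,*

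$$
cd^2\le G\le Cd^2,\qquad cd\le\|\nabla_uG\|\le\|\nabla G\|\le Cd,\qquad\langle(1,u^\perp),\nabla G\rangle=0.\tag{5.1}
$$

*Proof.* Each of $|h_0|$, $|\partial_ah_0|$, $\|\nabla_uh_0\|$ and $\|\nabla^2_uh_0\|$ is at most $2/\pi$. Higher derivatives are bounded in the same way. Smoothing multiplies each of the two factors of the integrand by $\exp(-\eta^2/2)$.

The function $G(0,\cdot)$ is $(1-2/\pi)$-strongly convex and even in $u_2$. Hence its minimizer has the form $(\varrho,0)$. We have $\varrho>0$ because $\nabla_uh_0(0,0)=(-\frac12,0)$, and $\varrho\le2/\pi$ by the optimality condition.

Shifting $a$ and rotating $u$ by the same angle leaves $G$ unchanged. This gives the last identity in (5.1). It also shows that $G$ attains its minimum $0$ on the whole helix $\{d=0\}$. The remaining bounds follow from strong convexity in $u$ and boundedness of $\nabla^2G$. ∎

Fix a smooth radial function $\gamma:\mathbb R^2\to[0,1]$ that equals $1$ near $\|u\|=\varrho$ and is supported in $\varrho/2\le\|u\|\le2\varrho$. We measure position along the helix by

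$$
\Gamma(a,u)\triangleq a+\frac{\varrho}{1+\varrho^2}\,\gamma(u)\,\langle u,\mathbf e'(a)\rangle .
$$

Its first and second derivatives are bounded. On the helix, $\Gamma=a$ and $\nabla\Gamma=(1,u^\perp)/(1+\varrho^2)$. Off the helix, both identities hold up to an error $Cd$. Also $\partial_a\Gamma\ge1-2\varrho^2/(1+\varrho^2)$. Together with (5.1), this gives

$$
\partial_a\Gamma>0,\qquad|\Gamma-a|\le Cd,\qquad|\langle\nabla\Gamma,\nabla G\rangle|\le C\min\{d^2,d\}.\tag{5.2}
$$

### 5.2 The travelling wave

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/\omega,1-1/\omega]$. Put

$$
\psi(\theta,t)\triangleq-2\omega\chi(t)\sin(\theta-\omega t),\qquad f\triangleq-\partial_\theta\psi .
$$

Let $B(\theta,t)$ be the total future displacement of the solution of $\dot\theta=f(\theta,t)$ that starts from $\theta$ at time $t$.

**Lemma 5.2.** *The function $B$ is smooth and bounded, with bounded derivatives, and*

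$$
1+B_\theta>0,\qquad(1+B_\theta)f+B_t=0.\tag{5.3}
$$

*Moreover, $B=0$ for $t\ge1$, $B\ge-11$ everywhere, and $B\ge\omega-13$ for $t\le0$.*

*Proof.* The function $B$ is smooth and $2\pi$-periodic in $\theta$. It vanishes for $t\ge1$ and does not depend on $t$ for $t\le0$. This gives the boundedness claims. The terminal value $\theta+B$ has positive derivative in $\theta$ and is constant along solutions, which is (5.3).

During each of the intervals $[0,1/\omega]$ and $[1-1/\omega,1]$, a solution moves by at most $2$. Between them, the phase $\theta-\omega t$ has derivative $\omega>0$ whenever it lies in $2\pi\mathbb Z$. It can therefore decrease by at most $2\pi$.

A solution that spends time $t'$ in the middle interval thus has displacement at least $\omega t'-2\pi-4$. We always have $t'\ge0$, and $t'=1-2/\omega$ for starting times $t\le0$. ∎

### 5.3 The regularizer and a Lyapunov function

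Let $\tau,\ell\in(0,1]$ be such that $p\triangleq\tau\ell$ is the reciprocal of an integer. Put $t(z)\triangleq1-\log(\|z\|/\ell)$ and

$$
\begin{aligned}
\Theta(u,z)&\triangleq(1+\varrho^2)\,\tau^6p^2\,\gamma(u)\,\psi\big(p^{-1}\arg u,\ t(z)\big),\\
r_0(q)&\triangleq\tfrac12a_-^2+\tfrac12\|u\|^2+\tfrac{\tau^6}2\|z\|^2+\Theta(u,z).
\end{aligned}
$$

The function $\Theta$ is well defined because $1/p\in\mathbb N$. Extended by zero at $u=0$ and $z=0$, it is smooth. It vanishes outside the shell $\mathcal S\triangleq\{\ell\le\|z\|\le3\ell\}$.

The total potential, and a measure of the distance from rest, are

$$
P\triangleq G+\tfrac12a_-^2+\tfrac{\tau^6}2\|z\|^2+\Theta,\qquad Q\triangleq G+\tfrac12a_-^2+\tfrac12\|z\|^2 .
$$

Note that $P$ equals $h_0+r_0$ up to a constant. Finally, define

$$
X\triangleq\Gamma+pB\big(\Gamma/p,\ t(z)\big),\qquad
\Phi\triangleq X-\tau^2\sqrt{\ell^2+Q}-\tau^{-7}\big(\sqrt{1+Q}-1\big),
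$$

where the $B$-term is zero for $\|z\|\le\ell$. Informally, $X$ predicts where the rack will stop once the spring has relaxed. The other two terms of $\Phi$ pay for the errors of this prediction.

**Lemma 5.3.** *If $\tau$ is small enough in terms of $\omega$, the following hold with constants independent of $\tau$, $\ell$ and $n_z$.*

*(a) The function $r_0$ is convex, $\nabla r_0$ is $2$-Lipschitz, and $P\ge0$.*

*(b) $\|\nabla P\|+\|\nabla Q\|\le C\sqrt Q$ and $\langle\nabla Q,\nabla P\rangle\ge c\tau^6Q$.*

*(c) $-\langle\nabla\Phi,\nabla P\rangle\ge c\tau^8Q/\sqrt{\ell^2+Q}$.*

*(d) $\|\nabla\Phi\|\le C\tau^{-7}$ and $|\Phi-a|\le C\tau^{-7}(\ell+\sqrt Q)$. The gradient of $\Phi$ is $(C\tau^{-7}/\ell)$-Lipschitz. The gradient of $\Phi-pB$ is $C(\tau^{-7}+\tau^2/\ell)$-Lipschitz.*

*Proof.* See Appendix B.1. ∎

Thus $\Phi$ never decreases along the gradient flow of $P$. The next result shows that jumps across the shell increase it.

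**Proposition 5.4.** *There are $\tau,\lambda,s_0\in(0,\frac14]$ and $C$, depending only on $\omega$, such that Lemma 5.3 applies and the following holds. Let $\ell\le\tau^9$ and $s\le s_0$. Let $q$ be deterministic, and let*

$$
q^+=q+Z-s\big(\nabla h_0(q)+\nabla r_0(q^+)+\beta\big),\tag{5.4}
$$

*where the random vectors $Z,\beta$ satisfy $\mathbb EZ=0$ and $\|\beta\|\le\mu$. Then*

$$
\mathbb E\,Q(q^+)\le Q(q)+C\big(\mathbb E\|Z\|^2+s\mu^2\big).\tag{5.5}
$$

*Put $v\triangleq\ell^{-2}\mathbb E\|Z\|^2$ and $\Pi\triangleq\mathbb P(\|Z_z\|\ge4\ell)$, where $Z_z$ is the $z$-component of $Z$. If $v\le\lambda s$, then*

$$
\mathbb E\,\Phi(q^+)-\Phi(q)\ge\tau\ell\big[(\omega-13)\Pi-45v\big]-Cs\big(\ell\sqrt s+\mu\big).\tag{5.6}
$$

*Proof.* See Appendix B.2. ∎

The coefficient $45$ does not depend on $\omega$. If $\Pi$ is at least a fixed fraction of $v$, a large $\omega$ therefore makes the bracket in (5.6) positive.

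## 6 Complexity analysis

### 6.1 The hard instances

Multiplying $H,r_1,L,\Delta,\varepsilon$ by a positive number and dividing the step sizes by it leaves the iterates unchanged. For the lower bound we may therefore take $L=4$. Admissible schedules then satisfy $T_k\le\alpha_k\le\eta/2$.

For $n\ge6$, write

$$
y=(a,u,z,b,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^{n_z}\times\mathbb R\times\mathbb R^{n_w},\qquad n_z,n_w\ge n/7 .
$$

Let $R\ge\eta$ and $J\ge1$. From now on $q\triangleq(a,u,z)/R$. Let $\xi$ take each of the values $\pm J$ with probability $1/(2J^2)$, and the value $0$ otherwise. Define

$$
\begin{aligned}
H(y,\xi)&\triangleq R\exp(\eta^2/R^2)\,h_0(a/R,u/R)+\xi\,\phi(y),\\
r_1(y)&\triangleq R\,r_0(q)+2\varepsilon|a-b|+\iota_{\{\|w\|\le\eta/4\}}(y),\\
y_1&\triangleq\big(0,\ R\varrho\,\mathbf e(0),\ 0,\ -\Delta/(4\varepsilon),\ 0\big).
\end{aligned}\tag{6.1}
$$

The function $\phi$ depends on the estimator:

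- for forward differences, $\phi(y)=\|w\|$;
- for central differences, $\phi(y)$ is the first coordinate of $w$;
- for sampled gradients, $\phi(y)$ is the first coordinate of $z$.

**Lemma 6.1.** *Let $\tau$ be as in Lemma 5.3, and let $\Delta\ge8\eta$. Then (6.1) belongs to $\mathcal P(n,4,\Delta)$, and*
$$\operatorname{Stat}(\delta,\varepsilon)\subset\{a=b\}\qquad\text{for every }\delta>0.$$
*Moreover, there is an absolute constant $c_0\in(0,1)$, independent of $\omega$, such that*

$$
\mathbb P_k\Big(\|W_{k,z}\|\ge\frac{c_0J\sigma}{m_k}\Big)\ge\frac{c_0m_k}{J^2}\qquad\text{whenever }m_k\le J^2.\tag{6.2}
$$

*Proof.* The Lipschitz modulus of $H(\cdot,\xi)$ is at most $3+|\xi|$, and $\mathbb E\xi^2=1$. The function $r_1$ is convex by Lemma 5.3(a). Lemma 5.1 gives $h_\eta(y)=Rh_0(a/R,u/R)$ and $|h-h_\eta|\le2\eta$.

On $\operatorname{dom}r_1$, the sum $h_\eta+r_1$ equals $RP(q)+2\varepsilon|a-b|$ up to a constant. Since $P\ge0$ and $P(q_1)=0$, the initial gap of $\Psi$ is at most $\Delta/2+4\eta\le\Delta$.

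The function $h$ does not depend on $b$. Hence, where $a\ne b$, every element of $\partial_G^\delta h+\partial r_1$ has $b$-component $\pm2\varepsilon$. This proves the inclusion.

For (6.2), we first show that a single sample satisfies

$$
\mathbb P(\|\hat g_z\|\ge cJ\sigma)\ge c/J^2.\tag{6.3}
$$

For sampled gradients this is clear, since $\|\hat g_z\|=|\xi|$. For the other estimators,
$$\hat g_z=(D_h+\xi D_\phi)U_z,$$
where $D_h$ and $D_\phi$ are the difference quotients of $h$ and $\phi$. Neither depends on $U_z$.

A chi-square variable exceeds its mean with probability bounded below by an absolute constant. For forward differences, $\|w\|\le\eta/4$ gives $D_\phi\ge\|U_w\|-\frac12$. For central differences, $D_\phi$ is standard normal. In both cases the event
$$|D_\phi|\ge c\sigma/\sqrt n,\qquad\|U_z\|\ge\sqrt{n/7}$$
has probability at least $c$. Given $U$, one of the two values $\xi=\pm J$ makes $|D_h+\xi D_\phi|\ge J|D_\phi|$. This proves (6.3).

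In all three cases $\hat g_z$ is symmetric. So (6.2) follows from (2.1) and $1-(1-c/J^2)^m\ge cm/(2J^2)$, which holds for $m\le J^2$ and $c\le1$. ∎

To become stationary, the coordinate $b$ must catch up with $a$. Apart from noise, it moves by at most $2\varepsilon\alpha_k$ in step $k$. We now show that the ratchet moves $a$ faster.

### 6.2 The lower bound

**Theorem 6.2.** *There are absolute constants $c_*,C_*>0$ with the following property. Let*
$$n\ge6,\qquad0<\varepsilon\le\frac{c_*L}{\log^2n},\qquad\Delta\ge C_*\sigma^2\eta L .$$
*Run (4.1) with one of the three estimators and an admissible schedule.*

*(i) If*
$$M\le c_*\frac{\sigma^2L^3\Delta}{\eta\,\varepsilon^4},$$
*then there is an instance in $\mathcal P(n,L,\Delta)$ on which, with probability at least $3/4$, every tail iterate $y$ satisfies*

$$
\operatorname{dist}\big(y,\operatorname{Stat}(\delta,\varepsilon)\big)\ge\frac{\Delta}{12\varepsilon}\qquad\text{for all }\delta>0.\tag{6.4}
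$$

*(ii) If the run is infinite and $T_k\equiv T\ge C_*\eta\varepsilon^2/(\sigma^2L^3)$, then there is an instance in $\mathcal P(n,L,\Delta)$ on which, with probability at least $3/4$, all iterates satisfy (6.4).*

*Proof.* Take $L=4$. Put $c_1=2^{-13}c_0^3$, and define $\omega$ by $c_1(\omega-13)=45\cdot18$. Let $\tau,\lambda,s_0$ be given by Proposition 5.4. All of these are now absolute constants. We will choose a large constant $C_1$, then a large constant $C_2$, and finally $c_*$ and $C_*$.

**Step 1: short runs.** In case (i), suppose first that $S_N\le\Delta/(8\varepsilon^2)$. Take $H\equiv0$, $r_1=2\varepsilon|b|$ and $b_1=\Delta/(2\varepsilon)$. Every stationary point has $b=0$, whereas $b_k\ge\Delta/(4\varepsilon)$ for all $k$. So the claim holds.

Now let $S_N>\Delta/(8\varepsilon^2)$. Monotonicity of $T_k$ gives
$$\frac{S_N}2\le\sum_{k\ge k_0}T_km_k\le T_{k_0}M .$$
If $c_*$ is small enough, the bound on $M$ implies

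$$
T_{k_0}\ge C_2\,\eta\varepsilon^2/\sigma^2.\tag{6.5}
$$

In case (ii), read $T$ for $T_{k_0}$. Then (6.5) holds if $C_*$ is large enough.

**Step 2: selecting a noise level.** In case (i), divide the first half of the run into the intervals
$$I_i\triangleq\{k\le k_0:\ 2^{i-1}T_{k_0}\le T_k<2^iT_{k_0}\},\qquad i\ge1 .$$
Let $A_i=\sum_{k\in I_i}\alpha_k$, and choose $j$ maximizing $j^2A_j$. Since $\sum_iA_i\ge S_N/2$,

$$
A_j\ge S_N/(4j^2).\tag{6.6}
$$

Put $I=I_j$, $k_1=\min I$ and $T_*=2^jT_{k_0}$. Then $T_k\le T_*$ for all $k\ge k_1$, and

$$
\sum_{k\ge k_1}\alpha_k\frac{T_k}{T_*}
\le\sum_{i\le j}2^{i-j}A_i+2^{-j}S_N
\le A_j\Big(\sum_{i\le j}2^{i-j}\frac{j^2}{i^2}+\frac{4j^2}{2^j}\Big)\le17A_j.\tag{6.7}
$$

The last step uses $j/i\le1+j-i$ and $\sum_{r\ge0}2^{-r}(1+r)^2=12$.

In case (ii), put $j=1$, $I=\mathbb N$, $k_1=1$ and $T_*=2T$. In both cases $T_*\le\eta$, so (6.5) gives $j\le2\log_2(n/\varepsilon)$.

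**Step 3: the parameters.** Choose $\ell\in[C_1j^2\varepsilon,\,2C_1j^2\varepsilon]$ with $1/(\tau\ell)\in\mathbb N$. Such an $\ell$ exists and satisfies $\ell\le\tau^9$ when $c_*$ is small. Indeed, $\varepsilon\log^2(n/\varepsilon)$ tends to zero as $c_*\to0$, uniformly in $n$. Use the instance (6.1) with

$$
R\triangleq\frac{128\,\sigma^2T_*}{\lambda\ell^2},\qquad 
J\triangleq\frac{8R\ell}{c_0\sigma T_*}=\frac{1024\,\sigma}{c_0\lambda\ell}\ge1 .
$$

By (6.5),

$$
\ell^2\frac\eta R\le\frac{\ell^4}{2^jC_2\varepsilon^2}\le\frac{16C_1^4\,j^82^{-j}}{C_2}\,\varepsilon^2\le s_0\varepsilon^2\tag{6.8}
$$

if $C_2$ is large in terms of $C_1$. Since $\ell\ge\varepsilon$, this implies $\eta/R\le s_0$. In particular $R\ge\eta$. From $T_*\le\eta$ we also obtain

$$
R\varepsilon^2\le R\ell\varepsilon\le R\ell^2\le C\sigma^2\eta.\tag{6.9}
$$

**Step 4: the drift.** The optimality condition of the proximal step shows that $q_{k+1}$ satisfies (5.4) with
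$$s=s_k\triangleq\alpha_k/R\le s_0,\qquad Z=-s_kW_{k,(a,u,z)},\qquad\mu=2\varepsilon .$$
It also gives

$$
b_{k+1}\le b_k+2\varepsilon\alpha_k-\alpha_kW_{k,b}.\tag{6.10}
$$

By Lemma 4.1, $\mathbb E_k\|W_k\|^2\le128\sigma^2/m_k$. The choice of $R$ therefore gives $v\le\lambda s_kT_k/T_*$. So (5.6) applies to every $k\ge k_1$.

For $k\in I$ we have $T_*/2\le T_k\le T_*$, and hence
$$
s_k\frac{c_0J\sigma}{m_k}=8\ell\,\frac{T_k}{T_*}\ge4\ell,\qquad
\frac{m_k}{J^2}=\frac{T_*}{T_k}\,2^{-13}c_0^2\lambda s_k\le1 .
$$
Thus (6.2) yields $\Pi\ge c_1\lambda s_k$.

Write $D_k\triangleq R\,[\mathbb E_k\Phi(q_{k+1})-\Phi(q_k)]$. By (6.8), $\ell\sqrt{s_k}\le\varepsilon$. So (5.6) becomes

$$
D_k\ge\alpha_k\Big[45\tau\lambda\ell\Big(18\cdot\mathbf 1_I(k)-\frac{T_k}{T_*}\Big)-C\varepsilon\Big]\qquad(k\ge k_1),\tag{6.11}
$$

where $C$ does not depend on $C_1$ or $C_2$.

In case (i), let $k\ge k_0$. Summing (6.11) and using (6.6) and (6.7) gives
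$$\sum_{i=k_1}^kD_i\ge45\tau\lambda\ell A_j-C\varepsilon S_N\ge(11\tau\lambda C_1-C)\,\varepsilon S_N .$$
For large $C_1$ we conclude that

$$
\sum_{i=k_1}^kD_i\ge3\varepsilon S_k.\tag{6.12}
$$

In case (ii), (6.11) gives $D_k\ge3\varepsilon\alpha_k$ for every $k$. So (6.12) holds for all $k\ge1$.

**Step 5: fluctuations.** Define $\bar Q_k\triangleq\max_{i\le k+1}Q(q_i)$ and the martingale
$$
\mathcal M_k\triangleq\sum_{i\le k}\alpha_iW_{i,b}+R\sum_{k_1\le i\le k}\big(\Phi(q_{i+1})-\mathbb E_i\Phi(q_{i+1})\big).
$$

By Lemma 5.3(d), $|R\Phi(q_i)-a_i|\le CR(\ell+\sqrt{Q(q_i)})$. The definition of $Q$ gives $a_{k_1}\ge-R\sqrt{2Q(q_{k_1})}$. Together with (6.10), these facts show that whenever (6.12) holds,

$$
a_{k+1}-b_{k+1}\ge\frac\Delta{4\varepsilon}+\varepsilon S_k-CR\ell-\mathcal F_k,
\qquad\mathcal F_k\triangleq\max_{i\le k}|\mathcal M_i|+CR\sqrt{\bar Q_k}.\tag{6.13}
$$

For all $i$ we have $\mathbb E_i\|\alpha_iW_i\|^2\le64\sigma^2\eta\,\alpha_i$. The proximal map is non-expansive and $\Phi$ is $C$-Lipschitz. Hence $R\Phi(q_{i+1})$ is a $C$-Lipschitz function of $\alpha_iW_i$, and
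$$\mathbb E\mathcal M_k^2\le C\sigma^2\eta S_k .$$

By (5.5) and (6.9), the process
$$R^2Q(q_i)+C\sigma^2\eta\,(S_k-S_{i-1}),\qquad1\le i\le k+1,$$
is a non-negative supermartingale, and $Q(q_1)=0$. The maximal inequalities for these two processes give
$$\mathbb P(\mathcal F_k\ge\rho)\le C\sigma^2\eta S_k/\rho^2\qquad(\rho>0).$$

For an integer $r\ge0$, consider the event that $\mathcal F_k\ge2^r\Delta/(16\varepsilon)$ for some $k$ with $S_k\le2^r\Delta/\varepsilon^2$. Since $\mathcal F_k$ is non-decreasing, this event has probability at most $C2^{-r}\sigma^2\eta/\Delta$. For large $C_*$, the union of these events has probability at most $1/4$. Outside the union,
$$\mathcal F_k\le\frac\Delta{16\varepsilon}+\varepsilon S_k\qquad\text{for all }k .$$

By (6.9), we also have $CR\ell\le\Delta/(16\varepsilon)$ for large $C_*$. So (6.13) gives

$$
a_{k+1}-b_{k+1}\ge\frac{\Delta}{8\varepsilon}.\tag{6.14}
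$$

The starting point satisfies the same inequality. By Lemma 6.1, every point that satisfies it is at distance at least $\Delta/(8\sqrt2\,\varepsilon)\ge\Delta/(12\varepsilon)$ from $\operatorname{Stat}(\delta,\varepsilon)$. ∎

**Remark 6.1 (Output rules).** The half-space (6.14) is convex, so the lower bound also covers weighted averages of tail iterates.

The output in [17, Theorem 7.1] is $\hat y_\kappa=\operatorname{prox}_{\alpha_1r_1}(y_\kappa-\alpha_1V_\kappa)$. The index $\kappa$ is independent of the run and has unnormalized weights in $[\alpha_k/2,\alpha_k]$. When $S_N>\Delta/(8\varepsilon^2)$, the point $y_\kappa$ is a tail iterate with probability at least $1/5$.

Since $\partial_ar_0\le0$, the extra proximal step decreases $a-b$ by at most $\alpha_1(2\|V_\kappa\|+4\varepsilon)$. This quantity has mean at most $C\sigma\eta$. By Markov's inequality, and for large $C_*$, the output is at distance at least $\Delta/(24\varepsilon)$ from $\operatorname{Stat}(\delta,\varepsilon)$ with probability at least $1/10$. For short runs this holds surely. In particular, $\mathbb E\operatorname{res}_\delta(\hat y_\kappa)^2\ge\varepsilon^2/10$. ◇

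**Remark 6.2 (Bounded domains).** Section 7 of [17] assumes that $\operatorname{dom}r_1$ is bounded. For a finite run, add to $r_1$ the indicator of a large ball. With probability arbitrarily close to one, all computed points are unchanged and far from its boundary. New stationary points can lie only on that boundary. So part (i) and Remark 6.1 remain valid, with an arbitrarily small loss in probability. ◇

**Remark 6.3 (Proximal criteria).** One may instead measure stationarity by $\|y-y'\|/t$, where $y'=\operatorname{prox}_{tr_1}(y-t\zeta)$ and $\zeta\in\partial_G^\delta h(y)$. On (6.1), the $b$-component of $(y-y')/t$ is $\pm2\varepsilon$ unless $y'\in\{a=b\}$. So at points satisfying (6.14), this measure exceeds $\varepsilon$ for every $t<\Delta/(12\varepsilon^2)$. The same argument applies to the instance in Step 1. ◇

**Remark 6.4 (Spherical directions).** Theorem 6.2 also holds, with $\sigma^2=n$, for central differences with $U$ uniform on the sphere of radius $\sqrt n$. This is the estimator of [11]. Three changes are needed.

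- Its mean is the gradient of the average of $h$ over a ball of radius $\eta\sqrt n$. Since $h_0$ is a superposition of plane waves of wave number $\sqrt2$, this averaging multiplies $h_0(\cdot/R)$ by a number in $[1-\eta^2/R^2,1]$. Use its reciprocal in place of $\exp(\eta^2/R^2)$ in (6.1).
- The second moment bound of Lemma 4.1 holds with another absolute constant [11, 16].
- For (6.3), write $U=\sqrt n\,U'/\|U'\|$ with $U'$ Gaussian, and discard the event $\|U'\|>C\sqrt n$. ◇

### 6.3 The matching upper bound

The following is the mini-batch analysis of Ghadimi, Lan and Zhang [5], combined with Lemma 2.1. It is included to show that Theorem 6.2 is sharp.

**Proposition 6.3.** *Let $\varepsilon\le L$, $\delta L\le\Delta$ and*
$$\eta\le\eta_*\triangleq\frac{\delta}{\sqrt n+\sqrt{2\log(8L/\varepsilon)}} .$$
*For a large absolute constant $C$, choose*
$$\alpha_k=\frac\eta{2L},\qquad m_k=\Big\lceil\frac{C\sigma^2L^2}{\varepsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{CL\Delta}{\eta\varepsilon^2}\Big\rceil .$$
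*On every instance in $\mathcal P(n,L,\Delta)$, a uniformly chosen tail iterate $y$ satisfies $\mathbb E\operatorname{res}_\delta(y)^2\le\varepsilon^2/4$.*

*Proof.* Write $\alpha,m$ for the constant parameters. Put $\mathcal G_k=(y_k-y_{k+1})/\alpha$ and $\Psi_\eta=h_\eta+r_1$. Then $\mathcal G_k-V_k\in\partial r_1(y_{k+1})$. The descent lemma gives
$$
\Psi_\eta(y_{k+1})-\Psi_\eta(y_k)\le-\tfrac34\alpha\|\mathcal G_k\|^2+\alpha\langle W_k,\mathcal G_k\rangle\le-\tfrac12\alpha\|\mathcal G_k\|^2+\alpha\|W_k\|^2 .
$$
The initial gap of $\Psi_\eta$ is at most $\Delta+2L\eta\sqrt n\le3\Delta$. Therefore
$$\frac1N\sum_{k\le N}\mathbb E\|\mathcal G_k\|^2\le\frac{6\Delta}{\alpha N}+\frac{16\sigma^2L^2}m .$$

Gaussian concentration gives $\mathbb P(\eta\|U\|>\delta)\le\varepsilon/(8L)$. By Lemma 2.1,
$$
\operatorname{res}_\delta(y_{k+1})\le\|\nabla h_\eta(y_{k+1})+\mathcal G_k-V_k\|+\tfrac\varepsilon4\le\tfrac32\|\mathcal G_k\|+\|W_k\|+\tfrac\varepsilon4 .
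$$
Square this inequality and average over the tail, which contains at least $N/2$ iterates. ∎

**Corollary 6.4.** *Let $n\ge6$, $\varepsilon\le cL/\log^2n$ and $\delta\le c\Delta/(n^{3/2}L)$, for a small absolute constant $c$. Consider all $\eta\le\delta/\sqrt n$ and all admissible schedules. Let $M^*$ be the least budget for which, on every instance in $\mathcal P(n,L,\Delta)$, some tail iterate lies in $\operatorname{Stat}(\delta,\varepsilon)$ with probability at least $1/2$. Then*

$$
c\,\frac{\sigma^2\sqrt n\,L^3\Delta}{\delta\,\varepsilon^4}\ \le\ M^*\ \le\ C\,\frac{\sigma^2\sqrt{n+\log(L/\varepsilon)}\;L^3\Delta}{\delta\,\varepsilon^4}.
$$

*Proof.* We have $\sigma^2\eta L\le n^{3/2}\delta L\le c\Delta$, so Theorem 6.2(i) applies and gives the lower bound. For the upper bound, use Proposition 6.3 with $\eta=\eta_*$ and Markov's inequality. ∎

## 7 Conclusion

In the regime of Corollary 6.4 with $n\ge\log(L/\varepsilon)$, tuning improves the guarantee of [17] from $\tilde O(\delta^{-3}\varepsilon^{-6})$ lower level solves to $\Theta(n^{5/2}L^3\Delta\,\delta^{-1}\varepsilon^{-4})$, and no further. Central differences save a factor of order $n$, and sampled gradients save another. Neither removes the fourth power of $1/\varepsilon$. Three cases are not covered:

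- **Other schedules.** We assume a fixed $\eta$, steps of size at most $2\eta/L$, and a prescribed non-increasing ratio $\alpha_k/m_k$. When that ratio is not constant, the lower bound concerns only the tail iterates.
- **Special regularizers.** The fine structure of the ratchet lies in $r_1$. The exact rate remains open for $r_1=0$, for an $\ell_1$ penalty, and for pure constraints as in [12].
- **Uniformly Lipschitz samples.** Our instances have rare samples with a large Lipschitz modulus, as the second moment assumption of [17] permits. An almost sure bound on the modulus might allow a better rate.

## Appendix A Properties of the Gaussian smoothing

*Proof of Lemma 2.1.* The first bound follows from $\mathbb E\|U\|\le\sqrt n$. We have $\nabla h_\eta(y)=\mathbb E\nabla h(y+\eta U)$. For a unit vector $\nu$, differentiating the Gaussian density gives
$$
|\langle\nu,\nabla^2h_\eta(y)\nu\rangle|=\eta^{-1}\big|\mathbb E[\langle\nabla h(y+\eta U),\nu\rangle\langle U,\nu\rangle]\big|\le L/\eta .
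$$
The conditional mean of $\nabla h(y+\eta U)$ given $\eta\|U\|\le\delta$ lies in the compact convex set $\partial_G^\delta h(y)$. It differs from the unconditional mean by at most $2L\,\mathbb P(\eta\|U\|>\delta)$. ∎

*Proof of Lemma 4.1.* Unbiasedness follows from Gaussian integration by parts and Fubini's theorem. Condition on $\xi$, and let $L_\xi$ be the Lipschitz modulus of $H(\cdot,\xi)$.

For sampled gradients, $\|\hat g\|\le L_\xi$. For forward differences,
$$\mathbb E\|\hat g\|^2\le L_\xi^2\,\mathbb E\|U\|^4=L_\xi^2\,n(n+2).$$

For central differences we follow [16]. The difference quotient is an odd $L_\xi$-Lipschitz function of $U$. By Gaussian concentration, its fourth moment is at most $16L_\xi^4$. The Cauchy–Schwarz inequality then gives $\mathbb E\|\hat g\|^2\le4L_\xi^2(n+1)$. Finally, average over $\xi$. ∎

## Appendix B Technical Proofs

### B.1 Proof of Lemma 5.3

Constants in this proof do not depend on $\tau$, $\ell$ or $n_z$.

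**(a)** On $\mathcal S$ we have $\|\nabla t\|\le1/\ell$ and $\|\nabla^2t\|\le1/\ell^2$. The chain rule gives

$$
|\Theta|\le C\tau^6p^2,\qquad\|\nabla_u\Theta\|\le C\tau^6p,\qquad\|\nabla_z\Theta\|\le C\tau^7p.\tag{B.1}
$$

Likewise, the second derivative of $\Theta$ in a direction $(u',z')$ has absolute value at most
$$C\tau^6\big(\|u'\|^2+\tau^2\|z'\|^2\big).$$
For small $\tau$, this is at most $\|u'\|^2+\tau^6\|z'\|^2$. So $r_0$ is convex and $\nabla r_0$ is $2$-Lipschitz. Since $\Theta$ vanishes outside $\mathcal S$, we also have $|\Theta|\le C\tau^8\|z\|^2$. This gives $P\ge0$.

**(b)** Put $G_1=G+\frac12a_-^2$ and $D=(d^2+a_-^2)^{1/2}$. By (5.1), $d\le C\|\nabla G_1\|$. Moreover, $a_-\le|\partial_aG_1|+Cd$. Therefore
$$cD^2\le G_1\le CD^2,\qquad cD\le\|\nabla G_1\|\le CD .$$

By (B.1), $\|\nabla\Theta\|\le C\tau^7\|z\|$. This proves the first claim. For small $\tau$ it also gives

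$$
\langle\nabla Q,\nabla P\rangle=\|\nabla G_1\|^2+\tau^6\|z\|^2+\langle\nabla Q,\nabla\Theta\rangle\ge c\big(D^2+\tau^6\|z\|^2\big)\ge c\tau^6Q.\tag{B.2}
$$

**(c)** Evaluate $B$ and $f$ at $(\Gamma/p,t(z))$. We have $\nabla X=(1+B_\theta)\nabla\Gamma+pB_t\nabla t$ and $\langle\nabla t,z\rangle=-1$. Hence

$$
\begin{aligned}
-\langle\nabla X,\nabla P\rangle={}&(1+B_\theta)\big[-\langle\nabla\Gamma,\nabla G\rangle+a_-\partial_a\Gamma-\langle\nabla\Gamma,\nabla\Theta\rangle\big]\\
&+\tau^6pB_t-pB_t\langle\nabla t,\nabla_z\Theta\rangle .
\end{aligned}\tag{B.3}
$$

On the helix, $\Gamma=a=\arg u\pmod{2\pi}$ and $\nabla_u\Gamma=u^\perp/(1+\varrho^2)$. So there
$$-\langle\nabla\Gamma,\nabla\Theta\rangle=\tau^6pf .$$
Both sides are $C\tau^6$-Lipschitz in $u$, are bounded by $C\tau^6p$, and vanish outside $\mathcal S$. Thus everywhere
$$\big|\langle\nabla\Gamma,\nabla\Theta\rangle+\tau^6pf\big|\le C\tau^6\min\{D,\ell\}\,\mathbf 1_{\mathcal S}.$$

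Insert this into (B.3). The leading terms $\tau^6p[(1+B_\theta)f+B_t]$ cancel by (5.3). The term containing $a_-$ is non-negative. Since $B_t$ vanishes outside $\mathcal S$, (5.2) and (B.1) leave

$$
-\langle\nabla X,\nabla P\rangle\ge-C\min\{D^2,D\}-C\big(\tau^6\min\{D,\ell\}+\tau^9\ell\big)\mathbf 1_{\mathcal S}.\tag{B.4}
$$

The other two terms of $\Phi$ contribute $E_1+E_2$ to $-\langle\nabla\Phi,\nabla P\rangle$, where
$$
E_1=\frac{\tau^2\langle\nabla Q,\nabla P\rangle}{2\sqrt{\ell^2+Q}},\qquad 
E_2=\frac{\tau^{-7}\langle\nabla Q,\nabla P\rangle}{2\sqrt{1+Q}} .
$$

By (B.2), $E_2\ge c\tau^{-1}\min\{D^2,D\}$. For small $\tau$, this absorbs the first term of (B.4). On $\mathcal S$, (B.2) gives
$$
E_1\ge c\tau^2\,\frac{D^2+\tau^6\ell^2}{\ell+D}\ge c\big(\tau^5\min\{D,\ell\}+\tau^8\ell\big).
$$
Here we used both $D^2+\tau^6\ell^2\ge2\tau^3D\ell$ and $D^2+\tau^6\ell^2\ge\tau^6(D^2+\ell^2)$. For small $\tau$, half of $E_1$ therefore absorbs the second term of (B.4). The other half is at least $c\tau^8Q/\sqrt{\ell^2+Q}$.

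**(d)** The gradient of $Q$ is $C$-Lipschitz, and $\|\nabla Q\|^2\le CQ$. Hence, for every $\rho>0$, the gradient of $\sqrt{\rho^2+Q}$ is bounded by $C$ and is $(C/\rho)$-Lipschitz.

The first two derivatives of $\Gamma$ are bounded by $C$. The function $pB(\Gamma/p,t(z))$ is bounded by $Cp$, its gradient by $C$, and its Hessian by $C/p$. Together with $|\Gamma-a|\le C\sqrt Q$ and $\sqrt{1+Q}-1\le\sqrt Q$, these bounds prove all the claims. ∎

### B.2 Proof of Proposition 5.4

For $\ell\le\tau^9$, Lemma 5.3(d) shows that the gradient of $\Phi-pB$ is $(2C\tau^2/\ell)$-Lipschitz. Fix $\tau$ so small that Lemma 5.3 holds and

$$
\nabla(\Phi-pB)\text{ is }(\tau/\ell)\text{-Lipschitz}.\tag{B.5}
$$

From now on, constants may depend on this $\tau$.

**Comparison with the gradient flow.** Let $q'$ be the point reached from $q$ after time $s$ by the flow $\dot q=-\nabla P(q)$. By Lemma 5.3(b), $-CQ\le\dot Q\le-cQ$ along the flow. For small $s_0$, the values of $Q$ along this path lie in $[Q(q)/2,Q(q)]$. With Lemma 5.3(c), we obtain

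$$
Q(q')\le(1-cs)Q(q),\qquad\Phi(q')\ge\Phi(q)+cs\Lambda,\qquad\Lambda\triangleq\frac{Q(q)}{\sqrt{\ell^2+Q(q)}}.\tag{B.6}
$$

Since $\nabla P$ is Lipschitz, $\|q'-q+s\nabla P(q)\|\le Cs^2\sqrt{Q(q)}$. Since $\nabla r_0$ is $2$-Lipschitz and $s\le1/4$, (5.4) gives
$$\|q^+-q\|\le2\big(\|Z\|+s\|\nabla P(q)\|+s\mu\big).$$
Substituting this back into (5.4) yields

$$
\|q^+-q'-Z\|\le Cs\big(\|Z\|+s\sqrt{Q(q)}+\mu\big).\tag{B.7}
$$

**Proof of (5.5).** Expand $Q$ around $q'$. Using $\mathbb EZ=0$, $\|\nabla Q(q')\|\le C\sqrt{Q(q)}$, (B.6) and (B.7), we get
$$
\mathbb E\,Q(q^+)\le(1-cs+Cs^2)Q(q)+Cs\sqrt{Q(q)}\,(\mathbb E\|Z\|+\mu)+C\big(\mathbb E\|Z\|^2+s^2\mu^2\big).
$$
For small $s_0$, Young's inequality applied to the middle term proves (5.5).

**Proof of (5.6).** We have $\mathbb E\|Z\|\le\ell\sqrt v\le\ell\sqrt s$ and $\sqrt{Q(q)}\le\ell+\Lambda$. The function $\Phi$ is $C$-Lipschitz. So for small $s_0$, (B.6) and (B.7) give
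$$
\mathbb E\,\Phi(q^+)-\Phi(q)\ge cs\Lambda+\mathcal J-Cs(\ell\sqrt s+\mu),\qquad\mathcal J\triangleq\mathbb E\,\Phi(q'+Z)-\Phi(q').
$$
It remains to show that

$$
cs\Lambda+\mathcal J\ge p\big[(\omega-13)\Pi-45v\big].\tag{B.8}
$$

*Case 1: $Q(q)\ge\ell^2/8$.* Then $\Lambda\ge c\ell$. By Lemma 5.3(d) and $\mathbb EZ=0$, we have $\mathcal J\ge-C\ell v\ge-C\lambda s\ell$. Chebyshev's inequality gives $\Pi\le v/16\le\lambda s$. So (B.8) holds if $\lambda$ is small enough.

*Case 2: $Q(q)<\ell^2/8$.* Then the $z$-component of $q'$ has norm less than $\ell/2$, so the $B$-term vanishes at $q'$. At $q'+Z$, Lemma 5.2 shows that

- $B=0$ if $\|Z_z\|\le\ell/2$;
- $B\ge\omega-13$ if $\|Z_z\|\ge4\ell$;
- $B\ge-11$ in all cases.

Since $\mathbb P(\|Z_z\|>\ell/2)\le4v$, the term $pB$ contributes at least $p[(\omega-13)\Pi-44v]$ to $\mathcal J$. By (B.5) and $\mathbb EZ=0$, the rest of $\Phi$ contributes at least $-(\tau/\ell)\,\mathbb E\|Z\|^2=-pv$. This proves (B.8). ∎
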